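\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bF}{\mathbb{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sym}{Sym}

\title{On Lexical Invariance at Every Level of Expressivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph function is lexical invariant if an injective renaming of the node features never changes its value. Zhang showed that the most expressive such functions are the complete invariants of the pair $(A,D)$, where $A$ is the adjacency matrix and the difference matrix $D$ records which nodes share a feature. This says nothing about models too weak to decide isomorphism, for which passing to $D$ can lose power. For example, the matchings with featured edges $\{ab,bc,ca,de,ef,fd\}$ and $\{ab,bc,cd,de,ef,fa\}$ are separated by message passing under every renaming, but not by message passing on $(A,D)$. We extend the characterization to every level of expressivity defined by homomorphism counts, including each level of the Weisfeiler--Leman hierarchy. We then prove that, with $q$ distinct features, the dimension needed on $(A,D)$ to express all lexical invariant functions of dimension $k$ is $k+\Theta(q)$, uniformly in $k\ge1$ and $q\ge3$. On graphs the extra dimension lies between $\min\{k,\lceil 2(q-2)/3\rceil\}$ and $q-2$. On hypergraphs of rank $r$ it is exactly $q-2$ whenever $k,r\ge q-2$. The lower bounds also hold for every other invariant tensor encoding of the features.
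\end{abstract}

\section{Introduction}
When the node features of each graph in a dataset are anonymized by a separate hashing function, a prediction should not depend on which function was used. Zhang~\cite{zhang} formalized this requirement as lexical invariance. The main result of that paper, its Theorem~3.2, says that a permutation invariant and lexical invariant function is most expressive exactly when it has the form $f'(A,D)$ with $f'$ injective up to permutation. Such an $f'$ decides graph isomorphism. The usual models are instead bounded by a fixed level of the Weisfeiler--Leman (WL) hierarchy~\cite{xu,morris,maron}. We ask what the characterization becomes at a fixed level, and how much stronger $f'$ must be than the function it represents.

Theorem~\ref{thm:char} answers the first question and contains both theorems of~\cite{zhang} as special cases. Theorem~\ref{thm:main}, our main result, answers the second up to a constant factor in the extra dimension for all parameters, and exactly when the dimension and the rank are at least $q-2$.

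Huang et al.~\cite{huang} studied lexical invariance for language models. The closest work on graphs after~\cite{zhang} is that of Soeteman et al.~\cite{soeteman}, who study networks invariant to the choice of unique node identifiers. They show, among other things, that such networks with sum aggregation and arbitrary combination functions express all strongly local queries. In that setting all features are distinct, so $D$ is the identity matrix. We allow repeated features, and our bounds depend on their number and not on the size of the graph. We know of no earlier characterization of this kind, and of no earlier lower bound on the extra dimension that holds at every level.

Our tools have well-known origins. Describing expressivity by homomorphism counts goes back to~\cite{lovasz,dvorak,dell}, and was developed for neural networks in~\cite{bzhang}. Our upper bound refines the usual argument of reserving pebbles to name objects. Our lower bounds build on the parity construction of Cai, F\"urer and Immerman~\cite{cfi}, in the form used in~\cite{furer,roberson}, and on its connection with graph searching due to Dawar and Richerby~\cite{richerby}. The new ingredient is a gadget that carries a parity through the sign of a permutation of $s+1$ features. It costs no pebbles when the features have names, and it takes $s$ pebbles to block when only $D$ is visible.

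\section{Lexical Invariance Theory of Bounded Models}
We treat graphs and hypergraphs together. Fix a rank $r\ge2$. An \emph{input} $G=(A,X)$ consists of a finite nonempty node set $V$, a relation $A\subseteq V^r$, and features $X:V\to\Sigma^*$. The case $r=2$ is the setting of~\cite{zhang}, in which $A$ is an arbitrary $0/1$ matrix. An undirected hyperedge $S$ with $1\le |S|\le r$ is represented by all $r$-tuples whose set of entries is $S$. A \emph{hashing} is an injection $\sigma:\Sigma^*\to\Sigma^*$, and $\sigma G=(A,\sigma\circ X)$. We put $G^D=(A,D)$, where $D[v,v']=1$ if $X(v)=X(v')$ and $D[v,v']=0$ otherwise.

A \emph{pattern} $F$ is a finite set $V_F$ with a relation $A_F\subseteq V_F^r$. A homomorphism from $F$ is a map $h:V_F\to V$ that sends $A_F$ into $A$. For $\xi:V_F\to\Sigma^*$, let $\hom(F,\xi;G)$ count the homomorphisms with $X\circ h=\xi$.

\begin{definition}\textbf{(bounded lexical invariant function)}
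Let $\cF$ be a class of patterns closed under disjoint union. Write $G\equiv_\cF H$ if $\hom(F,\xi;G)=\hom(F,\xi;H)$ for all $F\in\cF$ and all $\xi$. A function $f$ on inputs is \emph{$\cF$-bounded} if $G\equiv_\cF H$ implies $f(G)=f(H)$. It is \emph{lexical invariant} if $f(\sigma G)=f(G)$ for all $G$ and all hashings $\sigma$. A function with both properties is \emph{most expressive} if it separates every pair of inputs that some function with both properties separates.
\end{definition}

The class $\cF$ describes what a family of models can see. Closure under disjoint union is no restriction, because counts multiply over disjoint unions. Every $\cF$-bounded function is permutation invariant.

For a partition $P$ of $V_F$, let $\hom(F,P;G^D)$ count the homomorphisms $h$ such that $D[h(u),h(u')]=1$ whenever $u,u'$ lie in the same block of $P$. Define
\[
\Phi_\cF(G^D)=\bigl(\hom(F,P;G^D)\bigr)_{F\in\cF,\ P\text{ a partition of }V_F}.
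\]

\begin{theorem}\label{thm:char}
For all inputs $G$ and $H$,
\begin{equation}\label{eq:char}
\Phi_\cF(G^D)=\Phi_\cF(H^D)\quad\Longleftrightarrow\quad \sigma G\equiv_\cF H\text{ for some hashing }\sigma .
\end{equation}
Consequently, $f$ is $\cF$-bounded and lexical invariant if and only if $f(A,X)=f'(\Phi_\cF(A,D))$ for some $f'$. It is most expressive if and only if $f'$ is injective on the range of $\Phi_\cF$.
\end{theorem}

Thus the class $\cF$ restricts how a model reads $A$, while $D$ must be read without restriction. For the two matchings in the abstract, take $F$ to be three disjoint edges and let $P$ pair their ends cyclically. The count is positive for the first matching and zero for the second.

\begin{proof}
We start with the ``if'' direction of~\eqref{eq:char}. The number $\hom(F,P;G^D)$ is the sum of $\hom(F,\xi;G)$ over all $\xi$ that are constant on each block of $P$. Only finitely many terms are nonzero. Since $(\sigma G)^D=G^D$, the claim follows.

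For the ``only if'' direction, let $\ker\xi$ be the partition into the fibres of $\xi$, and put
\[
N_G(F,P)=\sum_{\xi:\,\ker\xi=P}\hom(F,\xi;G).
\]
Then $\hom(F,P;G^D)$ is the sum of $N_G(F,Q)$ over all partitions $Q$ equal to or coarser than $P$. Induction on the number of blocks gives $N_G(F,P)=N_H(F,P)$ for all $F\in\cF$ and all $P$.

Let $\Lambda$ be the finite set of features occurring in $G$ or $H$. The isomorphism types of pairs $(F,\xi)$ with $F\in\cF$ and $\xi:V_F\to\Lambda$, together with the empty pair, form a monoid $M$ under disjoint union. The map $\chi_G(F,\xi)=\hom(F,\xi;G)$ is a monoid homomorphism from $M$ to $(\mathbb{Q},\cdot)$. Suppose that $\xi$ takes $j$ values. Every map $V_F\to\Lambda$ with the same kernel as $\xi$ equals $\tau^{-1}\circ\xi$ for exactly $(|\Lambda|-j)!$ permutations $\tau$ of $\Lambda$. Hence
\[
\sum_{\tau\in\Sym(\Lambda)}\chi_{\tau G}(F,\xi)=(|\Lambda|-j)!\,N_G(F,\ker\xi),
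\]
and so $\sum_\tau\chi_{\tau G}=\sum_\tau\chi_{\tau H}$ on $M$. Distinct homomorphisms from a monoid to the multiplicative monoid of a field are linearly independent, by the Dedekind--Artin lemma. Since $\chi_H$ occurs on the right with positive multiplicity, we have $\chi_H=\chi_{\tau G}$ for some $\tau$. Extend $\tau$ by the identity to a hashing $\sigma$. If $\xi$ takes a value outside $\Lambda$, its counts in $\sigma G$ and $H$ both vanish. Thus $\sigma G\equiv_\cF H$.

By~\eqref{eq:char}, the function $G\mapsto\Phi_\cF(G^D)$ is $\cF$-bounded and lexical invariant, and every function with these two properties is constant on its fibres. The remaining statements follow.
\end{proof}

If $\cF$ contains all patterns, then $\equiv_\cF$ is isomorphism~\cite{lovasz}. By~\eqref{eq:char}, $\Phi_\cF$ is then a complete invariant of $(A,D)$, and we recover the graph theorem of~\cite{zhang}. If $\cF$ consists of the edgeless patterns, the entries of $\Phi_\cF$ are products of power sums of the feature multiplicities, and we recover the multiset theorem of~\cite{zhang}. The WL hierarchy lies between these two cases.

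\section{Lexical Invariance Theory of the WL Hierarchy}
We use the standard description of WL by the bijective pebble game~\cite{cfi,hella}. A \emph{partial isomorphism} between two inputs is an injective partial map on nodes that preserves $A$ in both directions and preserves the features. Between $G^D$ and $H^D$, it must preserve the entries of $D$ instead of the features.

\begin{definition}\textbf{($k$-WL equivalence)}
A \emph{$k$-system} is a nonempty family $\cI$ of partial isomorphisms of size at most $k+1$, closed under restriction, with the following extension property. For every $p\in\cI$ with $|p|\le k$, there is a bijection $h$ between the node sets such that $p\cup\{(v,h(v))\}\in\cI$ for all nodes $v$. We write $G\equiv_kH$, or $G^D\equiv_kH^D$, if a $k$-system exists between the two structures. A function is \emph{$k$-bounded} if it is constant on the classes of $\equiv_k$.
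\end{definition}

On graphs, $\equiv_1$ is equivalence under colour refinement, which bounds message passing. In general $\equiv_k$ equals $\equiv_\cF$ for the class $\cF$ of patterns of treewidth at most $k$~\cite{dvorak,dell,djr}, so Theorem~\ref{thm:char} applies to it. Directly from the definition, $\equiv_{k+1}$ implies $\equiv_k$, and a member of a $k$-system extends within the system to any larger domain of size at most $k+1$. Also, $\sigma G\equiv_kH$ implies $G^D\equiv_kH^D$. The next definition measures how far the converse fails.

\begin{definition}\textbf{(dimension needed on the difference matrix)}
Let $\ell_r(k,q)$ be the least $\ell$ such that, for all inputs $G,H$ of rank $r$ with at most $q$ distinct features each,
\[
G^D\equiv_\ell H^D\quad\Longrightarrow\quad \sigma G\equiv_kH\text{ for some hashing }\sigma .
\]
\end{definition}

Equivalently, $\ell_r(k,q)$ is the least $\ell$ for which every $k$-bounded lexical invariant function on these inputs can be written as $f'(A,D)$ with an $\ell$-bounded $f'$.

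\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for all $k\ge1$, $q\ge2$ and $r\ge2$.
\begin{enumerate}
\item[(a)] $\ell_r(k,q)\le k+q-2$.
\item[(b)] $\ell_r(k,q)\ge k+\min\bigl\{k,\bigl\lceil \tfrac{r}{r+1}(q-2)\bigr\rceil\bigr\}$.
\item[(c)] $\ell_r(k,q)\ge k+c(q-2)$.
\end{enumerate}
In particular, $\ell_r(k,q)=k+q-2$ whenever $k\ge q-2$ and $r\ge q-2$. The lower bounds are witnessed by undirected inputs, with loops allowed.
\end{theorem}

For graphs, the theorem gives $\ell_2(k,2)=k$ and $\ell_2(k,3)=k+1$ for every $k$, and $\ell_2(k,4)=k+2$ for $k\ge2$. So, at every level, replacing $X$ by $D$ is lossless precisely when $q\le2$. We prove the upper bound first, then give a general construction, and finally apply it twice.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\cI$ be a $(k+q-2)$-system between $G^D$ and $H^D$. As $q\le k+q-1$, some $p_0\in\cI$ is defined on exactly one node of each feature of $G$. Its images have distinct features. By symmetry, $G$ and $H$ have the same number $q_0\le q$ of features, and $p_0$ induces a bijection between them. Extend this bijection to a hashing $\sigma$.

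Call $p\in\cI$ \emph{anchored} if it is a partial isomorphism from $\sigma G$ to $H$ and its domain carries at least $q_0-1$ features. The map $p_0$ is anchored. Every extension in $\cI$ of an anchored map is again anchored. Indeed, if a new node shares its feature with an old node, preservation of $D$ forces the correct feature on its image. Otherwise the new node has the only feature missing from the old domain, and its image has the only feature missing from the old image. These two features correspond under $\sigma$.

Let $\cJ$ consist of all restrictions of size at most $k+1$ of anchored maps. Take $p\in\cJ$ with $|p|\le k$, and choose an anchored extension $\tilde p$ of least size. If $p$ is nonempty, its domain already carries a feature, so $|\tilde p|\le k+q-2$. If $p$ is empty, then $|\tilde p|\le q-1\le k+q-2$. The extension property of $\cI$ gives a bijection $h$ for $\tilde p$. Each map $\tilde p\cup\{(v,h(v))\}$ is anchored, so each map $p\cup\{(v,h(v))\}$ lies in $\cJ$. Hence $\cJ$ is a $k$-system between $\sigma G$ and $H$.
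\end{proof}

The inputs for the lower bounds are built over a smaller hypergraph, some of whose edges are paired through shared features.

\begin{definition}\textbf{(base and haven)}
A \emph{base} $B$ consists of a set $U=\{1,\dots,|U|\}$ of \emph{sites}, a set $\cE$ of nonempty subsets of $U$ covering $U$, called \emph{base edges}, and a set of \emph{links}. A link of size $s$ is a pair of distinct base edges $\alpha,\alpha'$ of size $s$, called its \emph{sides}. The sides of all links are pairwise disjoint, and every base edge that is not a side has size two. The base has \emph{width} at most $k$ if $(U,\cE)$ has a tree decomposition with bags of size at most $k+1$, each base edge lying in some bag.

A \emph{load} is a map $\nu:U\to\{0,1,2,\dots\}$, and $\nu(S)=\sum_{u\in S}\nu(u)$. A site $u$ is \emph{free} if $\nu(u)=0$. A link of size $s$ is \emph{open} if $\nu(\alpha\cup\alpha')<s$. Let $B[\nu]$ be the graph on the free sites in which two sites are adjacent if they lie in a common base edge or on opposite sides of an open link. A \emph{$w$-haven} assigns to every load with $\nu(U)\le w$ a nonempty connected component $K(\nu)$ of $B[\nu]$, so that $K(\nu')\subseteq K(\nu)$ whenever $\nu\le\nu'$ pointwise.
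\end{definition}

The width ignores the pairing of sides, whereas a haven can use it. The next lemma turns this difference into a separation.

\begin{lemma}\label{lem:base}
Let $k,w\ge1$. Suppose that a base of width at most $k$ has a $w$-haven, and that its links have sizes $s_1,\dots,s_j\le r$. Then there are undirected inputs $G,H$ of rank $r$, with $1+\sum_{i=1}^j(s_i+1)$ features each, such that $G^D\equiv_{w-1}H^D$ and $\sigma G\not\equiv_kH$ for every hashing $\sigma$.
\end{lemma}

\begin{proof}
\emph{Construction.} Give each link of size $s$ its own ordered set $\Lambda$ of $s+1$ features, and reserve one further \emph{blank} feature. For distinct $\lambda_1,\dots,\lambda_s\in\Lambda$, let $\sgn(\lambda_1,\dots,\lambda_s)\in\bF_2$ be the parity of the arrangement of $\Lambda$ obtained by appending the missing feature. If a site $u$ lies on a side of this link, put $\Lambda_u=\Lambda$. If $u$ lies on no side, let $\Lambda_u$ contain only the blank feature.

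The \emph{core nodes} over $u$ are the triples $(u,z,\lambda)$, where $\lambda\in\Lambda_u$ and $z\in\bF_2^{\cE}$ has even weight and is supported on the base edges containing $u$. The feature of this node is $\lambda$. For $t\in\bF_2^\cE$ we define an input $G[t]$. Over each base edge $e=\{u_1<\dots<u_s\}$, the set $\{(u_i,z_i,\lambda_i):1\le i\le s\}$ is a hyperedge exactly when
\begin{equation}\label{eq:edge}
\begin{cases}
\sum_i z_i(e)=t(e), & \text{if $e$ is not a side},\\[2pt]
\lambda_1,\dots,\lambda_s\text{ are distinct and }\sum_i z_i(e)=t(e)+\sgn(\lambda_1,\dots,\lambda_s), & \text{if $e$ is a side}.
\end{cases}
\end{equation}
Finally, let $N\ge2$ be at least the number of core nodes. To every core node over $u$, attach $uN$ new leaves with the blank feature, by edges of size two. These leaves are also said to lie over $u$. Let the degree of a node be the number of hyperedges of size two containing it. Leaves have degree one, and core nodes over $u$ have degree in $[uN,uN+N-1]$. So the degree identifies the core nodes and their sites.

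All the inputs $G[t]$ have the same nodes and features. Write $1_e$ for the unit vector at $e$, and $G[e]$ for $G[1_e]$. Choose a base edge $e_0$ meeting $K(0)$, and put $G=G[0]$ and $H=G[e_0]$.

\smallskip
\emph{No hashing makes $G$ and $H$ equivalent.} Suppose that $\cJ$ is a $k$-system between $\sigma G$ and $H$. As $k\ge1$, the extension property for maps of size one shows that members of $\cJ$ preserve degrees. They therefore send core nodes over $u$ to core nodes over $u$.

For each site choose $x_u=(u,0,\lambda_u)$. Here $\lambda_u$ is the $i$th feature of its link if $u$ is the $i$th site of a side, and is blank otherwise. By~\eqref{eq:edge}, $\{x_u:u\in e\}$ is a hyperedge of $G$ for every $e\in\cE$. Root a tree decomposition of width at most $k$, and choose a member of $\cJ$ whose domain consists of the $x_u$ with $u$ in the root bag. To pass from a bag to a child, restrict the map to their intersection and extend it within $\cJ$ to the child. The bags containing a given site form a subtree, so every $x_u$ receives a single image $y_u=(u,z_u,\sigma(\lambda_u))$.

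Each base edge $e$ lies in a bag, so $\{y_u:u\in e\}$ is a hyperedge of $H$ over $e$. Add the equations~\eqref{eq:edge} for these hyperedges. The left sides sum to zero, because every $z_u$ has even weight. On the right, the two sides of a link carry the same sequence of features, so their signs cancel. What remains is $\sum_e 1_{e_0}(e)=1$, a contradiction.

\smallskip
\emph{Moving the parity.} We use two kinds of site-preserving permutations of the nodes. In both, leaves follow their parents, and the leaves of a fixed core node stay fixed.
\begin{itemize}
\item Let $e\ne e'$ contain $u$. Adding $1_e+1_{e'}$ to the vector $z$ of every core node over $u$ is an isomorphism $G[e]\to G[e']$.
\item Let $\{\alpha,\alpha'\}$ be a link and $\tau$ a transposition of its feature set. Apply $\tau$ to the last coordinate of every core node over $\alpha\cup\alpha'$. This preserves $D$, since these are all the nodes with features in that set. It changes the signs in~\eqref{eq:edge} over $\alpha$ and $\alpha'$, and affects no other condition. So it is an isomorphism $G[\alpha]^D\to G[\alpha']^D$.
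\end{itemize}
For a set $Y$ of at most $w$ nodes, let $\nu_Y(u)$ be the number of its elements over $u$. We claim:
\begin{quote}
$(*)$ If the base edges $e,e'$ both meet $K(\nu_Y)$, then some site-preserving isomorphism $G[e]^D\to G[e']^D$ fixes $Y$ pointwise.
\end{quote}
The existence of such an isomorphism is an equivalence relation on base edges. By the first kind of permutation, base edges sharing a free site are equivalent. Now consider an open link of size $s$. The core nodes in $Y$ and the parents of the leaves in $Y$ together use at most $s-1$ of its $s+1$ features. Transposing two unused features fixes $Y$, so the two sides are equivalent. Following a path in $K(\nu_Y)$ proves $(*)$.

\smallskip
\emph{The structures $G^D$ and $H^D$ are equivalent.} Let $\cI$ consist of all maps $\varphi|_Y$ such that $|Y|\le w$ and $\varphi:G[e]^D\to H^D$ is a site-preserving isomorphism for some $e$ meeting $K(\nu_Y)$. This family contains the empty map, by the choice of $e_0$. It is closed under restriction, by monotonicity of the haven. The inputs $G$ and $G[e]$ differ only in hyperedges over $e$, and none of these lies inside $Y$, since $e$ has a free site. Thus every member of $\cI$ is a partial isomorphism from $G^D$ to $H^D$.

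It remains to check the extension property for $p=\varphi|_Y$ with $|Y|\le w-1$. For each site $u$, let $\nu_u$ be $\nu_Y$ increased by one at $u$, and choose a base edge $e_u$ meeting $K(\nu_u)\subseteq K(\nu_Y)$. By $(*)$, there is a site-preserving isomorphism $\varphi_u:G[e_u]^D\to H^D$ that agrees with $\varphi$ on $Y$. Let $h$ agree with $\varphi_u$ on the nodes over $u$, for every $u$. This is a bijection, as each $\varphi_u$ permutes the nodes over $u$. If $v$ lies over $u$, then $\nu_{Y\cup\{v\}}\le\nu_u$, so $e_u$ meets $K(\nu_{Y\cup\{v\}})$. Hence
\[
p\cup\{(v,h(v))\}=\varphi_u|_{Y\cup\{v\}}\in\cI ,
\]
and $\cI$ is a $(w-1)$-system.
\end{proof}

A base as in Lemma~\ref{lem:base} therefore gives $\ell_r(k,q)\ge w$ whenever $1+\sum_i(s_i+1)\le q$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $m$ be the minimum in (b). Since $\lceil r(q-2)/(r+1)\rceil=\lfloor r(q-1)/(r+1)\rfloor$, we have $m+\lceil m/r\rceil\le q-1$. Write $m=s_1+\dots+s_j$ with $j=\lceil m/r\rceil$ and $1\le s_i\le r$. Links of these sizes need $1+m+j\le q$ features.

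Take $3k+1$ sites, divided into
\[
L=\{1,\dots,k\},\qquad Z=\{k+1,\dots,2k+1\},\qquad R=\{2k+2,\dots,3k+1\}.
\]
As $m\le k$, we can choose pairwise disjoint sides $\alpha_i\subseteq L$ and $\alpha_i'\subseteq R$ of size $s_i$. The links are the pairs $\{\alpha_i,\alpha_i'\}$. The other base edges are all pairs $\{u,u'\}$ with $0<|u-u'|\le k$ that are not already sides. The intervals of $k+1$ consecutive sites form a tree decomposition of width $k$. The free sites in each of $L,Z,R$ form a clique of $B[\nu]$.

We define a $(k+m)$-haven. Let $\nu(U)\le k+m$. If $Z$ has a free site, let $K(\nu)$ be the component containing the free sites of $Z$. Otherwise $\nu(L\cup R)\le m-1$, so some link is open. Each side of an open link has a free site. Hence $B[\nu]$ is nonempty and connected, and we let $K(\nu)$ be all of it.

Let $\nu\le\nu'$ with $\nu'(U)\le k+m$. Then $B[\nu']$ is a subgraph of $B[\nu]$. The inclusion $K(\nu')\subseteq K(\nu)$ is immediate if $Z$ has a free site under both loads or under neither. In the remaining case, some $u\in Z$ is free under $\nu$, and $\nu'(L\cup R)\le m-1<k$. Exactly $k$ sites of $L\cup R$ are within distance $k$ of $u$. One of them is free under $\nu'$ and thus lies in $K(\nu')$. It is adjacent to $u$ in $B[\nu]$, so again $K(\nu')\subseteq K(\nu)$.

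Lemma~\ref{lem:base} now gives $\ell_r(k,q)\ge k+m$. If $r\ge q-2$, then $\lceil r(q-2)/(r+1)\rceil=q-2$. Together with (a), this also proves the exact value stated in the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We use two published facts. First, there is $c_0>0$ such that, for every even $n\ge4$, some connected cubic graph on $n$ vertices has treewidth at least $c_0n$. This holds because random cubic graphs are expanders~\cite{bollobas} and expanders have linear treewidth~\cite{marx}. Second, in a graph of treewidth at least $w$, one can assign to every set $Y$ of at most $w$ vertices a component $\beta(Y)$ of the graph with $Y$ deleted, so that $Y\subseteq Y'$ implies $\beta(Y')\subseteq\beta(Y)$~\cite{seymour}.

Suppose that $q\ge7$. Let $n$ be the even number in $\{q-4,q-3\}$, so that $n\ge4$ and $n\ge q/2$. Take a cubic graph $C$ as above, with treewidth $w\ge c_0n$, and a spanning tree $T$. For each of the $n/2+1$ edges $uv$ outside $T$, attach a new leaf $a$ to $u$ and a new leaf $b$ to $v$, and create a link with sides $\{a\}$ and $\{b\}$. The edges of the enlarged tree and these sides form a base of width one. It needs $1+2(n/2+1)\le q$ features.

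A link of size one is open exactly when both its sites are free. So $B[\nu]$ is the subgraph induced on the free sites by a fixed subdivision of $C$. This subdivision has treewidth at least $w$, and the second fact, applied to the supports of loads, gives a $w$-haven. Lemma~\ref{lem:base} yields $\ell_r(k,q)\ge c_0q/2$ for every $k\ge1$.

For $q\le6$, part (b) gives $\ell_r(k,q)\ge1\ge q/6$. With $c=\min\{c_0/4,1/12\}$, we thus have $\ell_r(k,q)\ge2cq$ for all $q\ge2$. If $k\le cq$, this implies $\ell_r(k,q)-k\ge cq$. If $k>cq$, part (b) gives
\[
\ell_r(k,q)-k\ge\min\{cq,\ 2(q-2)/3\}\ge c(q-2). \qedhere
\]
\end{proof}

\section{Consequences for Models}
One might hope to avoid the extra dimension by giving the model more than $D$, such as feature multiplicities or equality patterns of longer tuples. Call $E$ an \emph{invariant encoding} if it maps each feature list $X$ to a tensor $E(X)$ of any order indexed by nodes, commutes with permutations of the nodes, and satisfies $E(\sigma\circ X)=E(X)$ for all hashings $\sigma$. Partial isomorphisms of $(A,E(X))$ are required to preserve the entries of this tensor.

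\begin{corollary}
The lower bounds of Theorem~\ref{thm:main} remain true when $D$ is replaced by any invariant encoding $E(X)$.
\end{corollary}

\begin{proof}
In Lemma~\ref{lem:base}, the inputs $G$ and $H$ share their node set and their feature list $X$. Every member of $\cI$ is a restriction of a node permutation $\varphi$ that preserves $D$. Such a permutation satisfies $X\circ\varphi=\sigma\circ X$ for some hashing $\sigma$. Hence $E(X\circ\varphi)=E(X)$, which by equivariance means that $\varphi$ preserves $E(X)$. So $\cI$ is also a $(w-1)$-system for the new encoding.
\end{proof}

The model DiffGIN of~\cite{zhang} is $1$-bounded on $(A,D)$. By Theorem~\ref{thm:main}, every model of this kind misses some $1$-bounded lexical invariant function, already on graphs with three features. No fixed increase of the WL dimension repairs this for all $q$.

The loss comes from the encoding and not from lexical invariance itself. One can run $k$-WL once for each numbering of the distinct features by $1,2,\dots$ and return the multiset of outcomes, in the manner of relational pooling~\cite{murphy}. This gives a most expressive $k$-bounded lexical invariant function, using at most $q!$ tables of size $n^k$ on graphs with $n$ nodes. To match it, WL on $(A,D)$ needs tables of size $n^{k+\Omega(q)}$.

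We have not determined the exact value of $\ell_r(k,q)$ when $q-2>\min\{k,r\}$. In particular, for graphs with $k\ge q$, our bounds leave the coefficient of $q$ in the extra dimension between $2/3$ and $1$.

\end{document}
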